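# EXACT RELAXATIONS OF DIMENSION-FREE ORDER FOR WELL-POSED CONIC QUADRATICALLY CONSTRAINED QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonconvex quadratic programs in $n$ variables with a quadratic $m\times m$ matrix inequality, which includes the case of $m$ scalar constraints. The data are normalized to spectral norm at most one, and one of the constraints is the unit ball. Suppose that every problem within distance $\delta\le 1/2$ has a unique global minimizer at which Robinson's condition holds. We prove that the moment-SOS relaxation is then exact, and returns the minimizer, at order $O(\delta^{-12}\log 2m)$, regardless of $n$. If a bound on the objective is added as a constraint, order $O(\delta^{-2}\log(m/\delta))$ suffices. The latter is optimal up to a constant factor when $\delta$ is small and $m\ge\delta^{-3}$. Neither uniqueness of the Lagrangian multiplier nor strict complementarity is assumed.

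**Key words:** *conic quadratically constrained quadratic programming; moment-SOS hierarchy; finite convergence; Robinson's condition; distance to ill-posedness*

**Mathematics Subject Classification:** *90C20, 90C22, 90C26, 90C31*

## 1 Introduction

Let $\mathcal S^m$ denote the real symmetric $m\times m$ matrices, with inner product $X\cdot Y=\operatorname{tr}XY$, spectral norm $\|X\|$, trace norm $\|X\|_1$ and positive semidefinite cone $\mathcal S^m_+$. Fix a subspace $\mathcal V\subset\mathcal S^m$ that contains $I$ and is closed under squaring, and put $\mathcal K=\mathcal V\cap\mathcal S^m_+$. We consider
$$
f^*=\min\{f(x)\mid G(x)\in\mathcal K\},\qquad\text{(CQCQP)}
$$
where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathcal V$ are quadratic.

Diagonal matrices give the quadratically constrained quadratic program (QCQP) with $m$ constraints. Taking $\mathcal V=\mathcal S^m$ gives quadratic and bilinear matrix inequalities. A second order cone of dimension $d$ is obtained from anticommuting matrices of size at most $2^d$, and products of cones from direct sums.

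Following Lu et al. [14], Jin, Fang, Lu and Xing [11] approached CQCQP through the cone $\mathcal D_{n+1}$ of quadratic functions that are nonnegative on the feasible set. Their scheme replaces $\mathcal D_{n+1}$ by a computable inner cone. It rests on Robinson's condition and on a copositiveness condition, which says that the Lagrangian is at least $f^*$ on the feasible set. The latter can fail on very regular problems. For $\min\{x\mid x^2\ge\frac14,\ x\ge-\frac14,\ x^2\le1\}$, the Lagrangian minus $f^*$ is $-(x-\frac12)^2$. The paper [11] closes by pointing to larger computable cones and to additional valid constraints. This leaves the question of how large the relaxation must be to solve the problem exactly.

The natural larger cones come from the moment-SOS hierarchy of Lasserre [13] and its conic versions [7, 12, 21]. The relaxation of order $k$ uses matrices of size at most $m\binom{n+k}{k}$, so what matters is whether $k$ must grow with $n$. Nie [17] proved finite convergence under linear independence, strict complementarity and second order sufficiency, and Huang and Nie [8] proved the matrix analogue. These theorems give no bound on $k$. Quantitative bounds on the exact order for scalar polynomial problems appeared recently in [26], and rates of convergence can be found in [2, 24]. On the sphere, reweighting and argmax arguments [3, 9] have led to approximation results that do not depend on the dimension [5, 10]. We know of no earlier bound on the *exact* order that is independent of $n$, outside specially structured classes.

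In the manner of Renegar [20], we measure a problem by its distance to ill-posedness. Write $G(x)=\sum_{i,j=0}^n z_iz_jA_{ij}$ with $z=(1,x)$ and $A_{ij}=A_{ji}\in\mathcal V$. Let $\|G\|_{\rm c}$ be the spectral norm of the block matrix $[A_{ij}]$, and define $\|f\|_{\rm c}$ likewise. For a QCQP, $\|G\|_{\rm c}$ is the largest norm of a single constraint.

An instance is *normalized* if $\|f\|_{\rm c}\le1$, $\|G\|_{\rm c}\le1$ and $G_{11}(x)=1-\|x\|^2$. A problem whose feasible set lies in a known ball takes this form after scaling and appending a $1\times1$ block.

**Definition 1.1.** An instance is *well posed* if it has exactly one global minimizer $x^*$ and Robinson's condition holds there, that is, $G(x^*)+DG(x^*)h\succ0$ for some $h$. It is *$\delta$-well posed* if every instance $(f',G')$, normalized or not, with $\|f'-f\|_{\rm c}<\delta$ and $\|G'-G\|_{\rm c}<\delta$ is well posed.

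For normalized $\delta$-well posed instances with $\delta\le1/2$, we prove the following. All implied constants are absolute.

1. The standard relaxation is exact at order $O(\delta^{-12}\log2m)$ (Theorem 3.6). For fixed $\delta$ and $m$, one semidefinite program of size polynomial in $n$ therefore gives $f^*$ and $x^*$.
2. With an objective cut $f(x)\le\gamma$ added, order $O(\delta^{-2}\log(m/\delta))$ suffices (Theorem 3.4).
3. For small $\delta$ and $m\ge\delta^{-3}$, both relaxations can require order $\Omega(\delta^{-2}\log m)$, already for QCQP (Theorem 4.3).

In Section 2, we show that perturbations that keep $x^*$ a KKT point also keep it globally optimal, and we derive an error bound and a local certificate. In Section 3, we combine these with a rounding argument whose error is proportional to the distance from $x^*$. Section 4 contains the computation scheme and the worst-case example, and Section 5 concludes.

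## 2 Conic Relaxations and KKT Conditions

Let $\mathcal M_k$ be the cone of polynomials $\sigma+\sum_iv_i^TGv_i$, where $\sigma$ is a sum of squares (SOS) of degree at most $2k$ and the $v_i\in\mathbb R[x]^m$ have degree at most $k-1$. Its quadratic members form a computable inner cone of $\mathcal D_{n+1}$ in the sense of [11].

Let $\mathcal L_k$ be the set of linear functionals $L$ on polynomials of degree at most $2k$ with $L(1)=1$ and $L\ge0$ on $\mathcal M_k$. The two relaxations are
$$
f_k=\min\{L(f)\mid L\in\mathcal L_k\},\tag{2.1}
$$
$$
\hat f_k=\min\{\gamma\mid L\in\mathcal L_k,\ L(p^2(\gamma-f))\ge0\text{ whenever }\deg p\le k-1\}.\tag{2.2}
$$
The second treats the objective bound as a constraint, as in Parrilo [18]. For fixed $\gamma$ it is a semidefinite feasibility problem. Clearly $f_k\le\hat f_k\le f^*$. For a normalized instance the ball constraint makes $\mathcal L_k$ compact, so both minima are attained when the instance is feasible.

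If $L\in\mathcal L_k$ and $w$ is an SOS of degree at most $2j$ with $L(w)>0$, then the *reweighting* $L_w=L(w\,\cdot)/L(w)$ lies in $\mathcal L_{k-j}$.

**Lemma 2.1.** *Let the instance be well posed.*

*(a) A polynomial $p$ of degree at most $2k$ lies in $\mathcal M_k$ if and only if $L(p)\ge0$ for all $L\in\mathcal L_k$.*

*(b) Let $\varphi-a$ and $b-\varphi$ lie in $\mathcal M_1$, where $a<b$. If a univariate polynomial $P$ of degree at most $2D+1$ is nonnegative on $[a,b]$, then $P(\varphi)\in\mathcal M_{2D+1}$.*

*Proof.* Robinson's condition gives a small ball on which $G\succeq cI$ with $c>0$. Integrating over it bounds the Gram matrices of any convergent sequence in $\mathcal M_k$, so $\mathcal M_k$ is closed. A functional separating $p$ from $\mathcal M_k$ can be normalized after adding a small multiple of evaluation at $x^*$. This proves (a).

Part (b) follows from the Markov–Lukács representation $P=(y-a)\sigma_1+(b-y)\sigma_2$, with $\sigma_i$ SOS of degree at most $2D$. □

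The space $\mathcal V$ is closed under $(X,Y)\mapsto XYX$ and under taking functions of a matrix, such as spectral projections. In particular $\mathcal K$ is self-dual in $\mathcal V$. We first check that our assumption is generic.

**Proposition 2.2.** *Almost every feasible instance with $G_{11}$ strictly concave is $\delta$-well posed for some $\delta>0$.*

*Proof.* The well posed instances form a semialgebraic set, whose boundary has measure zero. It therefore suffices to approximate a given instance by well posed ones.

Robinson's condition fails for $G+\tau I$ at a feasible $x$ exactly when some $\Lambda\in\mathcal K$ of trace one has $\Lambda\cdot(G(x)+\tau I)=0$ and $\Lambda\cdot DG(x)=0$. These triples $(x,\Lambda,\tau)$ form a semialgebraic set. Along a smooth curve in it, the function
$$u'\mapsto\Lambda(u)\cdot\big(G(x(u'))+\tau(u')I\big)$$
is nonnegative and vanishes at $u'=u$. Its derivative there is $\dot\tau(u)$, so $\dot\tau=0$. Hence only finitely many $\tau$ occur.

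Choose a small $\tau>0$ outside this finite set. The feasible set is then nonempty and compact, so almost every linear perturbation of $f$ has a unique minimizer on it. □

From here to the end of Section 3, the instance is normalized and $\delta$-well posed, with $\delta\le1/2$. All instances within distance $\delta$ have their feasible sets in $\{\|x\|^2\le3\}$.

We move the minimizer to the origin by the substitution $x\mapsto x^*+2x$, which does not affect the relaxations. Put
$$
F(x)=\tfrac18\big(f(x^*+2x)-f^*\big),\qquad H(x)=\operatorname{diag}\big(-F(x),\tfrac18G(x^*+2x)\big),
$$
$$
t=\|x\|^2,\qquad\varepsilon=\delta/132 .
$$
The map $H$ takes values in $\mathcal V^+=\mathbb R\oplus\mathcal V$, and its first row has index $0$. We read any map $H'=\operatorname{diag}(-F',G')$ as the instance $\min\{F'\mid G'\succeq0\}$.

The substitution multiplies $\|\cdot\|_{\rm c}$ by at most $6$, and its inverse multiplies it by at most $3/2$. Since $|f^*|\le2$, we obtain
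$$
\|H\|_{\rm c}\le1,\qquad\text{and every }H'\text{ with }\|H'-H\|_{\rm c}<11\varepsilon\text{ is well posed.}\tag{2.3}
$$
The parallelogram law gives $1-t\in\mathcal M_1$, and hence $2\pm F\in\mathcal M_1$.

Write $H(x)=H(0)+J(x)+Q(x,x)$, with $J$ linear and $Q$ symmetric bilinear. The square of the block matrix of $H$ is at most $I$. Thus, for every orthonormal basis $(e_j)$ of $\mathbb R^n$,
$$
\sum_jJ(e_j)^2\preceq4I,\qquad\sum_jQ(x,e_j)^2\preceq\|x\|^2I.\tag{2.4}
$$
We will also use $\|qE\|_{\rm c}=\|q\|_{\rm c}\|E\|$ for a scalar quadratic $q$ and a constant matrix $E$, together with $\|1\|_{\rm c}=\|t\|_{\rm c}=1$ and $\|b^Tx\|_{\rm c}=\|b\|/2$.

Call $\Lambda'\in\mathcal V^+$ a *multiplier* of $H'$ if
$$
\Lambda'\succeq0,\quad\operatorname{tr}\Lambda'=1,\quad H'(0)\succeq0,\quad\Lambda'H'(0)=0,\quad\Lambda'\cdot DH'(0)=0 .
$$
These are Fritz John conditions at the origin. By Robinson's condition [4, Theorem 3.9], $H$ has a multiplier. We fix any one, call it $\Lambda$, and put $\lambda_0=\Lambda_{00}$.

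The next lemma is the only way in which well-posedness of the nearby instances enters. Its key step adapts the convex-analytic argument used for Chebyshev sets [1] and tilt stability [19].

**Lemma 2.3** (Continuation of global optimality)**.** *Let $(H^\tau,\Lambda^\tau)$, $0\le\tau\le1$, be a continuous path such that $H^0=H$, $\|H^\tau-H\|_{\rm c}<11\varepsilon$, and $\Lambda^\tau$ is a multiplier of $H^\tau$. Then, for every $\tau$, we have $\Lambda^\tau_{00}>0$, and $H^\tau(x)\succeq0$ holds only for $x=0$.*

*Proof.* The minimizer $x(H')$ is continuous on the ball in (2.3). Indeed, Robinson's condition provides strictly feasible points arbitrarily near $x(H')$, and these stay feasible for nearby data. The feasible sets are uniformly bounded, and every cluster point of nearby minimizers is therefore optimal for $H'$.

Hence $\mathcal T=\{\tau\mid x(H^\tau)=0\}$ is closed, and it contains $0$. Let $\tau_0\in\mathcal T$. Robinson's condition at the origin forces $\Lambda^{\tau_0}_{00}>0$. For $\tau$ near $\tau_0$ we thus have $F^\tau(0)=0$, and each feasible $x$ satisfies
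$$-\Lambda^\tau_{00}F^\tau(x)\le\Lambda^\tau\cdot H^\tau(x)\le2\|x\|^2 .$$
So $F^\tau(x)\ge-M\|x\|^2$ on the feasible set, with $M>0$ independent of such $\tau$.

Let $\psi(b)$ be the maximum of $-F^\tau(x)-b^Tx$ over the feasible set of $H^\tau$. By (2.3), there is $\beta>0$, independent of $\tau$, such that the maximizer $y(b)$ is unique for $\|b\|<\beta$. There the convex function $\psi$ is differentiable, with gradient $-y(b)$.

Let $b$ minimize $\psi(b)+\|b\|^2/(8M)$. Since $\psi(b)\ge\psi(0)-\|b\|\,\|x(H^\tau)\|$, we have $\|b\|\le8M\|x(H^\tau)\|<\beta$ for $\tau$ near $\tau_0$. Stationarity gives $b=4My$ with $y=y(b)$. Comparing $y$ with the feasible point $0$ yields
$$0\ge F^\tau(y)+4M\|y\|^2\ge3M\|y\|^2 .$$
Thus $y=0$ and $b=0$, so $\tau\in\mathcal T$.

It follows that $\mathcal T=[0,1]$. Finally, $H^\tau(x)\succeq0$ says that $x$ is feasible with $F^\tau(x)\le0=F^\tau(0)$, so $x=0$. □

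**Lemma 2.4** (Error bound)**.** *We have $\lambda_0\ge5\varepsilon$. Moreover, if $x\in\mathbb R^n$ and $E\in\mathcal V^+$ satisfy $H(x)+E\succeq0$, then*
$$
11\varepsilon\|x\|^2\le\|x\|\,\|E\|+|\Lambda\cdot E|.\tag{2.5}
$$

*Proof.* Let $\Lambda'\in\mathcal V^+$ satisfy $\Lambda'\succeq0$, $\operatorname{tr}\Lambda'=1$ and $\Lambda'H(0)=0$. Put
$$
\Lambda^\tau=(1-\tau)\Lambda+\tau\Lambda',\qquad H^\tau(x)=H(x)-(\Lambda^\tau\cdot J(x))I.\tag{2.6}
$$
Then $\Lambda^\tau$ is a multiplier of $H^\tau$, and $\|H^\tau-H\|_{\rm c}\le\|\Lambda'-\Lambda\|_1$ by (2.4).

Suppose $\lambda_0<5\varepsilon$. Obtain $\Lambda'$ by setting $\Lambda_{00}$ to zero and rescaling. Then $\|\Lambda'-\Lambda\|_1=2\lambda_0<11\varepsilon$ and $\Lambda'_{00}=0$, contrary to Lemma 2.3.

For (2.5), let $x\ne0$ and $\alpha=\Lambda\cdot E$, and define
$$
H'(y)=H(y)+\frac{x^Ty}{\|x\|^2}(E-\alpha I)+\frac{\|y\|^2}{\|x\|^2}\,\alpha I .
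$$
Then $\Lambda$ is a multiplier along the segment from $H$ to $H'$, and $H'(x)=H(x)+E\succeq0$. By Lemma 2.3,
$$11\varepsilon\le\|H'-H\|_{\rm c}\le\|E\|/\|x\|+|\alpha|/\|x\|^2.\qquad\square$$

Next we derive a second order inequality. Its first term is a regularized form of the curvature term of the semidefinite cone [23]. Put
$$\eta=\varepsilon^4/2,\qquad W=(H(0)+\eta I)^{-1}.$$

**Lemma 2.5.** *For all $d\in\mathbb R^n$, $\ \Lambda\cdot\big(J(d)WJ(d)\big)-\Lambda\cdot Q(d,d)\ge\varepsilon\|d\|^2$.*

*Proof.* Suppose this fails for a unit vector $d$. Let $P$ be the projection onto $\ker H(0)$, so that $\Lambda=P\Lambda P$. Put $D=J(d)$ and $B=PDWDP$. Then
$$\Lambda\cdot B<\Lambda\cdot Q(d,d)+\varepsilon\le2 .$$
Let $P''$ be the spectral projection of $B$ for the eigenvalues above $2/\varepsilon^2$, and let $P'=P-P''$. Then $\theta=\Lambda\cdot P''\le\varepsilon^2$. Put $\Lambda'=P'\Lambda P'/(1-\theta)$. All these matrices lie in $\mathcal V^+$.

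We have $\Lambda-P'\Lambda P'=P''\Lambda+P'\Lambda P''$, and each term has trace norm at most $\sqrt\theta$ by Cauchy–Schwarz. Hence $\|\Lambda'-\Lambda\|_1\le3\varepsilon$. From $W\succeq P'/\eta$ we get
$$(P'DP')^2\preceq\eta P'BP'\preceq\varepsilon^2I .$$
So $D_1=D-(\Lambda'\cdot D)I$ satisfies $\|P'D_1P'\|\le2\varepsilon$.

Put $R=P'BP'-Q(d,d)$ and $\alpha=\Lambda'\cdot R$. Since $P'$ commutes with $B$, we have $P'BP'\preceq B$, and therefore
$$
\alpha\le\frac{\Lambda\cdot B}{1-\theta}-\Lambda\cdot Q(d,d)+3\varepsilon\le5\varepsilon .
$$

Follow the path (2.6) to $H^1$. Then, for a small $s>0$, follow the segment from $H^1$ to
$$
H'(x)=H^1(x)+\varepsilon(I-P')+(d^Tx)\big(s(R-\alpha I)-P'D_1P'\big)+5\varepsilon\|x\|^2I .
$$
The matrix $\Lambda'$ is a multiplier along this segment. The whole path stays within $10\varepsilon+O(s)<11\varepsilon$ of $H$. On the other hand,
$$
H'(sd)\succeq H(0)+\varepsilon(I-P')+s(D_1-P'D_1P')+s^2P'BP'.
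$$
Take $u\in\operatorname{range}P'$ and $v\in\ker P'$. For small $s$ we have $\varepsilon I+sD_1\succeq\eta I$, so the quadratic form of the right side at $u+v$ is at least
$$
v^TW^{-1}v+2s\,v^TDu+s^2u^TDWDu=\|W^{-1/2}v+sW^{1/2}Du\|^2 .
$$
Thus $H'(sd)\succeq0$, contrary to Lemma 2.3. □

**Lemma 2.6** (Local certificate)**.** *With $r=\varepsilon\eta^2/50=\varepsilon^9/200$,*
$$
\lambda_0F-\tfrac\varepsilon2\,t\,(1-t/r^2)\in\mathcal M_2.\tag{2.7}
$$

*Proof.* In this proof, $p\le q$ means that $q-p$ is an SOS. Let
$$S(x)=-WJ(x)+\eta^{-1}J(x)_{00}I .$$
Since $W_{00}=1/\eta$, row $0$ of $S$ vanishes. By (2.4), $\sum_jS(e_j)^TS(e_j)\preceq16\eta^{-2}I$.

Abbreviate $Q=Q(x,x)$. Lagrange's identity gives $\|\sum_jx_ja_j\|^2\le t\sum_j\|a_j\|^2$ for polynomial vectors $a_j$. Together with $\|H\|_{\rm c}\le1$, this shows that every polynomial vector $v$ satisfies
$$
\|Sv\|^2\le16\eta^{-2}t\|v\|^2,\quad\|Jv\|^2\le4t\|v\|^2,\quad\|Qv\|^2\le t^2\|v\|^2,\quad v^TQv\le t\|v\|^2 .
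$$
Write $\Lambda=\sum_iv_iv_i^T$, so that $H(0)v_i=0$ and $\sum_i\|v_i\|^2=1$. Let
$$\phi=\sum_i(v_i+Sv_i)^TH(v_i+Sv_i).$$
Then $\phi+\lambda_0F\in\mathcal M_2$.

The terms of $\phi$ of degree $0$ and $1$ vanish. Since $WH(0)W\preceq W$, Lemma 2.5 bounds its quadratic part:
$$
\Lambda\cdot\big(Q-2JWJ+JWH(0)WJ\big)\le-\varepsilon t .
$$
With $c=\varepsilon\eta^2/32$, its cubic part satisfies
$$
\sum_i(Sv_i)^T(2Qv_i+JSv_i)\le\sum_i\Big(c\|Sv_i\|^2+\frac1{4c}\|2Qv_i+JSv_i\|^2\Big)\le\frac\varepsilon2t+\frac{1088}{\varepsilon\eta^4}t^2 .
$$
Its quartic part is $\sum_i(Sv_i)^TQSv_i\le16\eta^{-2}t^2$. Adding these gives $\phi\le-\frac\varepsilon2t(1-t/r^2)$, which proves (2.7). □

## 3 Certifying Global Optimal Solutions

For $L\in\mathcal L_1$, let $\sigma_1\ge\sigma_2\ge\dots\ge0$ be the eigenvalues of the covariance matrix $L(xx^T)-L(x)L(x)^T$, with $\sigma_2=0$ if $n=1$. Define
$$
s(L)=\sqrt{L(t)}\le1,\qquad\nu(L)=\sqrt{\sigma_1}+\sqrt{2\sigma_2\log(2m+2)} .
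$$
We first show that a functional with a low objective value must have $\nu$ comparable to $s$. We round with random signs in an eigenbasis, as in [16]. The tool is the matrix Khintchine inequality [25, Theorem 4.1.1]: for $B_j\in\mathcal S^d$ and independent uniform signs $\omega_j$,
$$
\mathbb E\Big\|\sum_j\omega_jB_j\Big\|\le\Big(2\log(2d)\,\Big\|\sum_jB_j^2\Big\|\Big)^{1/2}.
$$

**Lemma 3.1** (Rounding)**.** *If $L\in\mathcal L_1$ and $L(F)\le\varepsilon L(t)$, then $\nu(L)\ge\varepsilon s(L)/3$.*

*Proof.* Write $s=s(L)$, $\nu=\nu(L)$ and $\bar x=L(x)$. Let $(e_j)$ be an orthonormal eigenbasis of the covariance matrix, and put
$$\xi=\sum_j\omega_j\sqrt{\sigma_j}\,e_j,\qquad\hat x=\bar x+\xi .$$
Then $\mathbb EH(\hat x)=L(H)$ and $\mathbb E\|\hat x\|^2=s^2$, and $\|\hat x\|\le\sqrt2s$ always.

Treating the term $j=1$ separately, the Khintchine inequality gives
$$
\mathbb E\Big\|\sum_j\omega_j\sqrt{\sigma_j}\,Y_j\Big\|\le c\nu\qquad\text{whenever }Y_j\in\mathcal S^{m+1},\ \sum_jY_j^2\preceq c^2I.\tag{3.1}
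$$
We have $H(\hat x)-L(H)=J(\xi)+Z$, where
$$
Z=2Q(\bar x,\xi)+\sum_{i\ne j}\omega_i\omega_j\sqrt{\sigma_i\sigma_j}\,Q(e_i,e_j).
$$
By (2.4) and (3.1), $\mathbb E\|J(\xi)\|\le2\nu$ and $\mathbb E\|2Q(\bar x,\xi)\|\le2s\nu$.

The sum over $i\ne j$ is the average of $4Q(\xi_A,\xi_{A^c})$ over all subsets $A$ of the indices, where $\xi_A$ keeps the terms of $\xi$ indexed by $A$. Condition on $A$ and $\xi_A$, and note that $\|\xi_A\|\le s$. Then (2.4) and (3.1) bound the expected norm by $4s\nu$. Hence $\mathbb E\|Z\|\le6s\nu$.

By assumption $L(H)+\varepsilon s^2I\succeq0$. So (2.5) applies to $\hat x$ with $E=\varepsilon s^2I-J(\xi)-Z$. Since $\Lambda\cdot J(\xi)=0$, taking expectations gives
$$
11\varepsilon s^2\le\sqrt2s(\varepsilon s^2+2\nu+6s\nu)+\varepsilon s^2+6s\nu\le3\varepsilon s^2+18s\nu.\qquad\square
$$

The next lemma makes $\nu$ small by reweighting. Using a power of a linear form with maximal moment is an idea from [3, 9, 10]. Here we also choose the power. This makes the bound relative to $s$ down to any scale $\rho$, at a cost that is only logarithmic in $1/\rho$.

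**Lemma 3.2** (Localization)**.** *Let $0<\rho\le1$ and $\kappa=\log(4m/\rho)$. Let $N\ge16\kappa$ be an integer and $L\in\mathcal L_{2N}$. There is a square $w$ of degree at most $4N-2$ such that $L(w)=1$,*
$$
\nu(L_w)^2\le\frac{400\kappa}{N}\big(\rho^2+s(L_w)^2\big),
$$
*and $K-w\in\mathcal M_{2N}$, where $K=4(2/\rho^2)^{2N}$.*

*Proof.* Put $z=(\rho,x)/\sqrt2$. Then $1-(u^Tz)^2\in\mathcal M_1$ for every unit vector $u\in\mathbb R^{n+1}$. For $0\le j\le2N$, let
$$b_j=\max_{\|u\|=1}L\big((u^Tz)^{2j}\big).$$
We have $b_0=1$, $b_j\ge(\rho^2/2)^j$ and $b_{j+1}\le b_j$. Cauchy–Schwarz gives $b_j^2\le b_{j-1}b_{j+1}$. So the ratios $a_j=b_j/b_{j-1}$ are nondecreasing and lie in $[\rho^2/2,1]$. Since $a_{2N}/a_N\le e^{2\kappa}$, some $j$ with $N\le j<2N$ satisfies
$$a_{j+1}\le(1+\theta)a_j,\qquad\theta=4\kappa/N\le1/4 .$$

Let $\ell=u^Tz$ attain $b_j$, with the sign chosen so that $L(\ell^{2j-1})\ge0$. Put
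$$a=\sqrt{a_j},\qquad p=\ell^{j-1}(\ell+a),\qquad w=p^2/L(p^2).$$
Then $L(p^2)\ge b_j$, and $2\ell^{2j}+2a^2\ell^{2j-2}-p^2$ is a square. It follows that $4-p^2\in\mathcal M_{2N}$, and hence $K-w\in\mathcal M_{2N}$.

In the direction $u$ we have
$$
L\big(p^2(\ell-a)^2\big)=L\big(\ell^{2j-2}(\ell^2-a^2)^2\big)\le b_{j+1}-2a^2b_j+a^4b_{j-1}\le\theta a^2b_j.\tag{3.2}
$$

Now let $\ell'=v^Tz$ for a unit vector $v\perp u$, and let $i\in\{j,j+1\}$. The average of the two polynomials $(\ell\pm\ell'/\sqrt i)^{2i}$ expands into squares, one of which is $(2i-1)\ell^{2i-2}\ell'^2$. Its $L$-value is at most $(1+1/i)^ib_i\le3b_i$. Thus $L(\ell^{2i-2}\ell'^2)\le3b_i/N$, and
$$
L(p^2\ell'^2)\le\frac6N(b_{j+1}+a^2b_j)\le\frac{14}Na^2b_j.\tag{3.3}
$$

Under $L_w$, the covariance of $z$ is therefore at most $\theta a^2$ along $u$ and at most $14a^2/N$ on $u^\perp$. Its eigenvalues are $0$ and the numbers $\sigma_i/2$. Hence
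$$\sigma_2\le28a^2/N,\qquad\sigma_1\le2(\theta+14/N)a^2\le36\kappa a^2/N .$$
By (3.2) and the triangle inequality, $L_w(\ell^2)\ge a^2/4$, so $a^2\le2(\rho^2+s(L_w)^2)$. The claim follows from $\nu^2\le2\sigma_1+4\kappa\sigma_2$. □

**Corollary 3.3.** *Let $0<\rho\le1$, $N=N(\rho):=\lceil10^4\varepsilon^{-2}\log(4m/\rho)\rceil$ and $L\in\mathcal L_{2N}$. The square $w$ of Lemma 3.2 satisfies $L(wt)<\rho^2$ or $L(wF)>\varepsilon L(wt)$.*

*Proof.* Otherwise $s=s(L_w)\ge\rho$, and Lemmas 3.1 and 3.2 give $\varepsilon^2s^2/9\le\nu(L_w)^2\le0.08\,\varepsilon^2s^2$, which is impossible. □

**Theorem 3.4** (Exactness with an objective cut)**.** *There is an absolute constant $C$ with the following property. Let the instance be normalized and $\delta$-well posed, $\delta\le1/2$, and let*
$$k\ge C\delta^{-2}\log(m/\delta).$$
*Then $\hat f_k=f^*$, and every optimal $L$ in (2.2) satisfies $L(q)=q(x^*)$ for all quadratic $q$.*

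*Proof.* Let $N=N(r)$, which is $O(\delta^{-2}\log(m/\delta))$, and let $k\ge2N+1$. Let $(\gamma,L)$ be feasible in (2.2) with $\gamma\le f^*$. Then $L(\sigma F)\le0$ for every SOS $\sigma$ of degree at most $4N$.

Suppose $L(t)>0$. Apply Corollary 3.3 with $\rho=r$ to the reweighting $L_t\in\mathcal L_{2N}$, and let $w$ be the resulting square. Multiply (2.7) by $w$ and apply $L$. Since $L(wF)\le0$, we get $L(wt^2)\ge r^2L(wt)$, that is, $L_t(wt)\ge r^2$. We also have $L_t(wF)\le0$. This contradicts the corollary.

Hence $L(t)=0$. By Cauchy–Schwarz, $L$ agrees on quadratic functions with evaluation at the minimizer. In particular $\gamma\ge L(f)=f^*$. □

In the standard relaxation, the objective bound holds only on average and need not survive reweighting. We restore it approximately with a polynomial filter. Let $T$ be the Chebyshev polynomial of degree $D$ for an interval of length at most $4$. Then $|T|\le1$ on that interval, and for $0<u\le1$,
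$$
|T|\ge\tfrac12(1+\sqrt u)^D\ge2^{D\sqrt u-1}\quad\text{at distance at least }u\text{ from it.}\tag{3.4}
$$

**Lemma 3.5.** *For $0<\zeta\le1/2$, we have $F-\varepsilon t+4\zeta\in\mathcal M_k$ for some*
$$k=O\big(\varepsilon^{-2}\zeta^{-1/2}\log(m/\zeta)\log(1/\zeta)\big).$$

*Proof.* Put $\varphi=F-\varepsilon t$, so that $3\pm\varphi\in\mathcal M_1$. Let $\rho=\zeta/8$ and $N=N(\rho)$, and let $K$ be as in Lemma 3.2. Let $D$ be the least integer for which $R=2^{D\sqrt\zeta-1}$ satisfies $R^2\ge12K/\zeta^2$. Then $k=2D+2N$ has the stated size.

By Lemma 2.1(a), it suffices to exclude an $L\in\mathcal L_k$ with $L(\varphi)<-4\zeta$. Let $T$ be the Chebyshev polynomial of degree $D$ for $[-\zeta,3]$. By (3.4), on $[-3,3]$ we have
$$
T(y)^2\ge\tfrac13R^2(-y-2\zeta),\qquad T(y)^2(y+\zeta)\le4 .
$$
By Lemma 2.1(b), the first inequality gives $Z:=L(T(\varphi)^2)\ge\frac23\zeta R^2$.

Let $L'\in\mathcal L_{2N}$ be the reweighting of $L$ by $T(\varphi)^2$, and let $w$ be the square that Corollary 3.3 provides for $L'$. The second inequality and $K-w\in\mathcal M_{2N}$ give
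$$
L'\big(w(\varphi+\zeta)\big)\le4L(w)/Z\le4K/Z\le\zeta/2 .
$$
Thus $L'(w\varphi)\le-\zeta/2$, and in particular $L'(wF)\le\varepsilon L'(wt)$. With $s^2=L'(wt)\le1$, we also have $|L'(w\varphi)|\le2s+s^2+\varepsilon s^2\le4s$. Hence $s\ge\rho$, which contradicts Corollary 3.3. □

**Theorem 3.6** (Exactness of the standard relaxation)**.** *There is an absolute constant $C$ with the following property. Let the instance be normalized and $\delta$-well posed, $\delta\le1/2$, and let*
$$k\ge C\delta^{-12}\log2m .$$
*Then, in the original variables,*
$$
f(x)-f^*-\frac{\delta}{528}\|x-x^*\|^2\in\mathcal M_k.\tag{3.5}
$$
*Consequently $f_k=f^*$, and every optimal $L$ in (2.1) satisfies $L(q)=q(x^*)$ for all quadratic $q$.*

*Proof.* We glue the certificates of Lemmas 2.6 and 3.5. Choose an integer $D=O(r^{-1}\log(1/\varepsilon))$ with
$$8r^{-2}2^{-Dr}+2\cdot2^{-4D}\le\varepsilon/16,$$
and put $\zeta=\varepsilon/(128D^2)$.

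Let $T$ be the Chebyshev polynomial of degree $D$ for $[r^2/4,4]$. Define
$$
P=T/T(0),\qquad\alpha=P^2,\qquad\chi(y)=(y/2)^{4D},\qquad\beta=1-\alpha+\chi .
$$
We have $|P|\le1$ on $[0,4]$. By (3.4), $\alpha\le4\cdot2^{-Dr}$ on $[r^2/4,4]$. Markov's inequality $|P'|\le D^2/2$ on $[0,4]$ gives $\beta(y)\le2D^2y$ on $[0,1]$.

For $y\ge4$, the Chebyshev growth bound gives $\alpha(y)\le y^{2D}\le\chi(y)$. Thus $\beta\ge0$ on $[0,\infty)$. Such a polynomial has the form $\sigma+y\sigma'$ with $\sigma,\sigma'$ SOS, so $\beta(t)$ is an SOS in $x$.

Let $c_0=\varepsilon/(2\lambda_0)$, which lies in $[\varepsilon/2,1]$ by Lemma 2.4. Write
$$F=\alpha(t)F+\beta(t)F-\chi(t)F .$$
Apply Lemma 2.6 to the first term, Lemma 3.5 to the second, and $2-F\in\mathcal M_1$ to the third. This gives $F-\Theta(t)\in\mathcal M_{k_1+O(D)}$, where $k_1$ is the order in Lemma 3.5 and
$$
\Theta(y)=c_0\,\alpha(y)\,y\,(1-y/r^2)+\beta(y)(\varepsilon y-4\zeta)-2\chi(y).
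$$
Treating $y\le r^2/4$ and $y\ge r^2/4$ separately, we find on $[0,1]$ that
$$c_0\,\alpha\,(1-y/r^2)\ge\varepsilon\alpha/4-8r^{-2}2^{-Dr}.$$
Since $\alpha+\beta\ge1$, it follows that for $0<y\le1$,
$$
\frac{\Theta(y)}y\ge\frac\varepsilon4-8r^{-2}2^{-Dr}-8D^2\zeta-2\cdot2^{-4D}\ge\frac\varepsilon8 .
$$
By Lemma 2.1(b), $F-\varepsilon t/8\in\mathcal M_{k_1+O(D)}$. In the original variables this is (3.5).

Because $r=\varepsilon^9/200$, the order is
$$O\big(\varepsilon^{-23/2}\log^2(1/\varepsilon)\log(m/\varepsilon)\big)=O(\delta^{-12}\log2m).$$
The last assertion follows by applying $L$ to (3.5). □

## 4 Computation Scheme and Worst-Case Example

The two theorems give a scheme that needs no knowledge of $\delta$.

**Algorithm 4.1.**

STEP 1: Normalize the instance and set $k=1$.

STEP 2: Solve (2.1), or alternatively (2.2). Let $\gamma$ be the optimal value and $L$ an optimal functional.

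STEP 3: Put $\bar x=L(x)$. If $G(\bar x)\in\mathcal K$ and $f(\bar x)=\gamma$, return $\bar x$. Otherwise increase $k$ by one and go to STEP 2.

**Corollary 4.2.** *Suppose the relaxations are solved exactly. Any point returned by Algorithm 4.1 is a global minimizer. If the normalized instance is $\delta$-well posed with $\delta\le1/2$, the algorithm stops at $k=O(\delta^{-12}\log2m)$ when it uses (2.1), and at $k=O(\delta^{-2}\log(m/\delta))$ when it uses (2.2).*

*Proof.* The first claim follows from $\gamma\le f^*$, and the second from Theorems 3.4 and 3.6. □

We now show that Theorem 3.4 is sharp. We use the following theorem of Grigoriev [6] and Schoenebeck [22] on random parity equations. There are constants $\Delta\in\mathbb N$ and $c_1>0$ such that, for every large $n_0$, some system of $\Delta n_0$ equations $\xi_a\xi_b\xi_c\xi_d=\pm1$ in $n_0$ unknowns has these two properties:

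- Every $\pm1$ assignment violates at least a third of the equations.
- There is a linear functional $L_0$ on polynomials of degree at most $c_1n_0$, with $L_0(1)=1$, that is nonnegative on squares and vanishes on all multiples of $\xi_a^2-1$ and of the equations.

**Theorem 4.3** (Sharpness)**.** *There is an absolute constant $c>0$ such that the following holds for all $0<\delta\le c$ and $m\ge\delta^{-3}$. Some normalized $\delta$-well posed QCQP with $m$ constraints has*
$$f_k\le\hat f_k\le f^*-\tfrac34\qquad\text{for all }1\le k\le c\,\delta^{-2}\log m .$$

*Proof.* Let $p=\lfloor\frac1{20}\log m\rfloor$ and $B=\lfloor c_2\delta^{-2}\rfloor$, where $c_2\le1$ is a small absolute constant. Take the above system with $n_0=\lfloor pB/(5\Delta)\rfloor$ unknowns and $n_1=\Delta n_0$ equations.

*Residuals.* Discard unused unknowns, and let $d_a$ count the occurrences of $\xi_a$. Regard $\xi$ as a real vector and put $y_a=\xi_a\sqrt{d_a/(4n_1)}$. To each equation attach five quadratic forms in $y$: the form $\xi_a\xi_b\mp\xi_c\xi_d$, and the forms $\xi_i^2-\|y\|^2$ for $i=a,b,c,d$. Collect all these forms, padded with zeros, in a vector $R(y)\in\mathbb R^{pB}$. Then
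$$
\tfrac16n_1\|y\|^2\le\|R(y)\|_1\le10n_1\|y\|^2.\tag{4.1}
$$
The upper bound follows from $\sum_ad_a\xi_a^2=4n_1\|y\|^2$. For the lower bound, let $\|y\|=1$. Each equation violated by the signs of $\xi$ has one of its five forms at least $1/2$ in absolute value.

*Aggregation.* We claim that there are sign vectors $\omega^1,\dots,\omega^{m-3}$ with
$$
\max_i\,(\omega^i)^Tv\ge\frac{\|v\|_1}{4\sqrt B}\qquad\text{for all }v\in\mathbb R^{pB}.\tag{4.2}
$$
Split $v$ into $p$ blocks of length $B$. By the Paley–Zygmund inequality, a random signed sum of a block is at least half its Euclidean norm with probability at least $3/32>1/11$. So a random $\omega$ satisfies $\omega^Tv\ge\|v\|_1/(2\sqrt B)$ with probability at least $11^{-p}$.

The $\ell_1$ unit sphere has a net of mesh $1/(4\sqrt B)$ with at most $(9\sqrt B)^{pB}$ points. A union bound proves (4.2) provided
$$m-3>11^p\,pB\log(9\sqrt B).$$
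This holds for small $\delta$, because $11^p\le m^{1/8}$ and $B\le m^{2/3}$.

Put $q_i(y)=-(\omega^i)^TR(y)/(10n_1)$ and $\theta=1/(240\sqrt B)$. By (4.1) and (4.2),
$$\|q_i\|_{\rm c}\le1,\qquad\min_iq_i(y)\le-\theta\|y\|^2 .$$
The ratio $\delta/\theta\le240\sqrt{c_2}$ is as small as we wish.

*The instance.* In the variables $x=(x_0,y)$, consider the normalized problem
$$
\begin{array}{ll}
\min&f=\|y\|^2-x_0\\
\text{s.t.}&g_1=1-\|x\|^2\ge0,\quad g_2=x_0^2-\tfrac14\ge0,\quad g_3=\|y\|^2-\tfrac12x_0\ge0,\\
&q_i(y)+\theta/8\ge0,\quad i=1,\dots,m-3 .
\end{array}
$$
Perturb the data by less than $\delta$, and mark the perturbed functions with primes. Feasible points satisfy $\|x\|^2\le3$, and on that ball values and gradients change by at most $4\delta$.

The last group of constraints forces $\|y\|^2\le1/7$. Then $g_3'$ forces $x_0<0.3$, and $g_2'$ forces $x_0\le-\frac12+O(\delta)$. The point $(-\frac12-4\delta,0)$ is feasible. Hence minimizers exist, and each has $x_0=-\frac12+O(\delta)$ and $\|y\|^2=O(\delta)$. For the unperturbed problem, the same reasoning gives $f^*=1/2$.

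At a minimizer $x$, all constraints except $g_2'$ hold strictly, and
$$\nabla g_2'=(-1,0)+O(\delta),\qquad\nabla f'=(-1,0)+O(\sqrt\delta).$$
So Robinson's condition holds, and $g_2'$ is active with a multiplier $\lambda\in[0,2]$.

Suppose $x+h$ is also a minimizer, where $h=(h_0,h_y)$. The equality $g_2'(x+h)=g_2'(x)$ says that $\nabla g_2'(x+h/2)^Th=0$, so $|h_0|=O(\delta)\|h\|$. The Lagrangian is stationary at $x$ and takes equal values at $x$ and $x+h$. Therefore
$$0\ge\|h_y\|^2-2h_0^2-3\delta\|h\|^2,$$
which forces $h=0$. The instance is thus $\delta$-well posed.

*The gap.* Define $L$ by substituting $x_0=\frac12$ and $y_a=\frac12\xi_a\sqrt{d_a/(4n_1)}$ and then applying $L_0$. Modulo the relations annihilated by $L_0$, we have $\|y\|^2\equiv\frac14$ and $q_i\equiv0$. Each constraint therefore reduces to a nonnegative constant, and $f$ reduces to $-\frac14$. These reductions use only a bounded amount of extra degree.

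So $(-\frac14,L)$ is feasible in (2.2) for all $k\le c_1n_0/2-O(1)$. Since $n_0$ is at least a constant multiple of $\delta^{-2}\log m$, the theorem follows. □

## 5 Conclusion

For normalized CQCQP, the order at which the moment-SOS hierarchy becomes exact is bounded in terms of the distance to ill-posedness and the logarithm of the size of the cone. The number of variables plays no part. This gives a quantitative answer to the issues raised at the end of [11]. The quadratic members of $\mathcal M_k$ form a computable cone that solves every $\delta$-well posed instance once $k\ge C\delta^{-12}\log2m$. With one added constraint, the objective cut, the worst-case order is $\Theta(\delta^{-2}\log m)$ for small $\delta$ and $m\ge\delta^{-3}$.

The results have limits. They do not cover problems with several global minimizers. Although $\delta$ is generically positive, it can be very small in high dimension. Finally, the best exponent of $1/\delta$ for the standard relaxation is only shown to lie between $2$ and $12$.
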